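# A cut-set theorem for decentralized optimization with variance reduction over directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bits each link of a directed network must carry for its $n$ nodes to minimize a sum of smooth, strongly convex costs on $\mathbb R^p$ with condition number $\kappa$. In high dimension, we show that every protocol must move $\Omega\big(p(1+\sqrt{\kappa|S|/n})\log\frac1\epsilon\big)$ bits across the boundary of every set $S$ of at most $n/2$ nodes. On every weight-balanced directed network, a nested variance-reduced method meets all these conditions simultaneously, up to a factor polylogarithmic in $n\kappa$. On other directed networks it loses one further factor, the cut imbalance. When the nodes share a broadcast channel, we determine the optimal linear rate exactly: each halving of the mean-square error costs $\frac p4\big(n+\sqrt{n^2+(n-1)(\kappa-1)^2/\kappa}\,\big)$ bits. The lower bounds allow arbitrary encodings, arbitrary local computation and any number of rounds.

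## I. Introduction

A network of $n\ge2$ nodes is to solve
$$\mathbf P:\qquad \min_{x\in\mathbb R^p}F(x):=\frac1n\sum_{i=1}^nf_i(x),$$
where only node $i$ knows $f_i$. Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa:=L/\mu$. We fix the scale by requiring $\|\nabla f_i(0)\|\le L$, so the minimizer satisfies $\|x^*\|\le\kappa$. A protocol has *accuracy* $\epsilon$ if, on every such input, each node outputs $\hat x_i$ with $\mathbb E\|\hat x_i-x^*\|^2\le\epsilon$.

The nodes communicate over a strongly connected directed graph. Give each link $e$ a budget $C_e>0$. We call $C$ *feasible* if some protocol of accuracy $\epsilon$ sends, on every input, at most $C_e$ bits in expectation over each link $e$. The feasible budgets tell a network designer which links are needed and how much traffic each must support. Our aim is to describe them.

### A. Related Work

Push-SAGA, by Qureshi, Xin, Kar and Khan [1], obtains linear convergence over directed graphs by variance reduction and identifies a regime in which the rate does not depend on the network. Its iteration bound contains a term of order $\kappa^2$, and every iteration uses every link. Optimal round complexities are known in terms of spectral quantities [2]–[4]. Those lower bounds concern algorithms whose iterates stay in a linear span, on a worst-case graph. Tyurin [5] uses Gomory–Hu trees to study the time complexity of decentralized SGD under bandwidth constraints.

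The study of bit complexity begins with Tsitsiklis and Luo [6], who proved a two-node lower bound of order $p\log\frac1\epsilon$. Alistarh and Korhonen [7] extended it to $n$ nodes and left the dependence on $\kappa$ open; see also [8]. Arjevani and Shamir [9] asked for multi-round lower bounds without structural assumptions. The order $n+\sqrt{n\kappa}$ is familiar from oracle complexity [10] and from span-type methods with unbiased compression [11], [12]. These works give neither the link budgets needed on a given graph nor the exact cost on a shared channel.

### B. Main Contributions

Let $C^+(S)$ and $C^-(S)$ be the total budgets of the links leaving and entering a nonempty proper set $S$ of nodes. Define
$$\Phi:=\min_{1\le|S|\le n/2}\frac{C^+(S)+C^-(S)}{1+\sqrt{\kappa|S|/n}},\qquad \psi:=\max_S\frac{C^+(S)}{C^-(S)} .$$
Throughout, $\log$ has base two and $c_0$ denotes a sufficiently large universal constant, chosen separately in each statement.

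**Theorem 1.** *Let $\kappa\ge2$ and $\epsilon\le(n\kappa)^{-c_0}$.*

*(a) If $\Phi\ge c_0\,\psi\,p\log^6(n\kappa)\log\frac1\epsilon$, then $C$ is feasible.*

*(b) If $C$ is feasible and $p\ge\epsilon^{-c_0}$, then $\Phi\ge\frac18\,p\log\frac1\epsilon$.*

On a *shared channel*, every bit is heard by all nodes and counted once.

**Theorem 2.** *Let $\kappa>1$, $\Gamma:=n\kappa^2/(\kappa-1)$, $\epsilon\le\frac12$ and $p\ge(\Gamma/\epsilon)^{c_0}$. On a shared channel, the least worst-case expected number of bits needed for accuracy $\epsilon$ is*
$$p\,R\Big(\log\frac1\epsilon\pm O(\log\Gamma)\Big),\qquad R=R(n,\kappa):=\frac14\Big(n+\sqrt{n^2+(n-1)(\kappa-1)^2/\kappa}\,\Big).$$

**(1) A cut-set characterization.** Theorem 1 applies to each graph and each allocation of budgets, rather than to a worst case over graphs.

**(2) Directivity.** The cut imbalance $\psi$, used for routing in [13], plays the role of the directivity constant of [1]. It equals one whenever each node has equal incoming and outgoing budgets.

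**(3) Network independence begins in dimension two.** Up to logarithms, a directed square torus needs no more bits in total than a shared channel (Section IV).

**(4) An exact rate.** Theorem 2 gives the leading constant for all $n$ and $\kappa>1$. A quantized proximal SAGA method attains it.

The lower bounds need polynomially large dimension, and latency is not counted. We leave open whether the factor $\psi$ is necessary.

Section II develops the algorithms, Section III proves the theorems, and Section IV evaluates them on examples. The longer proofs are in the appendices.

## II. Motivation and Algorithm Development

Accelerated gradient descent sends a vector across every cut in each of its roughly $\sqrt\kappa$ steps. Theorem 1 allows the boundary of $S$ to be crossed in only a fraction $\sqrt{|S|/n}$ of the steps. A batch of $B$ random nodes meets $S$ with probability at most $\min\{1,B|S|/n\}$, and
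$$B^{-1/2}\min\{1,B|S|/n\}\le\sqrt{|S|/n}.$$
This suggests using all batch sizes together, with size $B$ in a fraction $B^{-1/2}$ of the steps. We must show that this schedule retains acceleration and that it can be routed along directed links.

### A. Algorithm Description: Directed Networks

The method combines nested snapshots [14], loopless Katyusha momentum [15], [16], and randomized debiasing in the spirit of [17]. Scale the costs so that $L=1$, and set
$$J=\lceil\tfrac12\log\kappa\rceil,\quad \sigma=\frac1{14\sqrt{\kappa J}},\quad \omega=\frac1{1-2^{-J}},\quad \theta=\omega\sigma J,\quad \tau_\ell=\omega(2^{-\ell}-\sigma).$$
Then $\theta+\sum_{\ell=1}^J\tau_\ell=1$ and $\tau_\ell\ge2^{-\ell-1}$.

Stage $k=0,1,\dots$ starts from an anchor $o$ known to all nodes, initially $0$. Let $\delta=2^{-k}$, and let $[v]$ be a fresh unbiased rounding of $v$ to the grid $\delta p^{-1/2}\mathbb Z^p$, so that $\|[v]-v\|\le\delta$. One node at a time, the *holder*, stores the state.

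Put $w_0:=x$ and $w_{J+1}:=o$. The call $\mathrm{Est}(\ell)$ returns the average of $[\nabla f_i(w_\ell)-\nabla f_i(w_{\ell+1})]$ over a batch of nodes $i$. For $\ell<J$ the batch consists of $4^\ell$ fresh independent uniform nodes. For $\ell=J$ it consists of all nodes.

**Algorithm 1** (one stage)

1. Set $\bar g\leftarrow\frac1n\sum_i[\nabla f_i(o)]$, $\;z,w_1,\dots,w_J\leftarrow o$, and $h_0,\dots,h_J\leftarrow0$.
2. Repeat $\lceil\sigma^{-1}\ln(32\kappa)\rceil$ times:
   - Pass the state to a fresh uniform holder, and set $x\leftarrow\theta z+\sum_{\ell=1}^J\tau_\ell w_\ell$.
   - Set $g\leftarrow\bar g+\sum_\ell h_\ell$. Independently for $\ell=0,\dots,J$, with probability $2^{-\ell}$ add $2^\ell(\mathrm{Est}(\ell)-h_\ell)$ to $g$.
   - Set $z'\leftarrow(1-\sigma)z+\sigma x-\sigma\kappa g$, then $y\leftarrow x+\theta(z'-z)$, then $z\leftarrow[z']$.
   - Independently for $\ell=1,\dots,J$, with probability $2^{-\ell}$ refresh $w_\ell\leftarrow[y]$.
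   - For each $\ell\ge1$ such that $w_\ell$ or $w_{\ell+1}$ was refreshed, set $h_\ell\leftarrow\mathrm{Est}(\ell)$.
3. Broadcast $z$ as the next anchor.

### B. Algorithm Description: Shared Channel

Here we use a variant of Point-SAGA [18] with parameters
$$\gamma=\frac n{2R},\quad q=\frac{1-\gamma}{n-1},\quad\vartheta=\frac{(n-2)q}{2-\gamma},\quad\varrho=\sqrt{\vartheta^2+q},\quad a=\varrho-\vartheta,\quad c=\varrho+\vartheta .$$
Thus $ac=q$ and $c-a=2\vartheta$. By Lemma 3 below, the costs can be scaled so that
$$\mu=\frac1n-\frac a{1+a},\qquad L=\frac1n+\frac c{1-c}.\tag{1}$$

To quantize a vector $v$, draw $2^B$ shared standard Gaussian vectors, where $B=\lceil\sqrt p\,\rceil$. Send the index of the vector $\xi$ that maximizes $\langle\xi,v\rangle$, together with an unbiased rounding $\hat\rho$ of $\|v\|$ to a multiple of $1/p$. Let $m$ be the expected maximum of $2^B$ standard normals, and set $\mathcal Q(v):=m\hat\rho\,\xi/(p+m^2)$.

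**Algorithm 2.** All nodes keep a table $z_1,\dots,z_n$, initially zero. In each step:

1. A uniform node $i$ sets $y_i=-\sum_{j\ne i}z_j$ and solves $\nabla f_i(u)+(1-\frac1n)u=y_i$ for $u$.
2. It broadcasts $\mathcal Q(y_i-u-z_i)$, and every node adds this vector to $z_i$.

The output is $-\sum_jz_j$. The codebook search is not computationally efficient; its purpose is to attain the exact constant.

## III. Convergence and Optimality

We first make the communication model precise.

**Assumption 1 (Protocols).** The nodes know the graph and the parameters. They have shared and private coins and unlimited computing power. On a graph, links are activated in an order fixed by the shared coins, and each activation carries one word of a prefix-free code. On the shared channel, the shared coins and the past bits determine who speaks next and when to stop. In particular, silence carries no information.

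### A. Auxiliary Results

A *circulation* is a nonnegative weighting $\varphi$ of the links with equal inflow and outflow at every node.

**Lemma 1.** *Let $\varphi$ be a circulation with $\varphi^+(S)\ge\sqrt{|S|/n}$ whenever $|S|\le n/2$. Let $t_0,\dots,t_k$ be independent uniform nodes. There is a randomized rule choosing a directed path from $t_0$ to $\{t_1,\dots,t_k\}$ that uses each link $e$ with overall probability $O(\varphi_e\log n\,\log(2k)/\sqrt k)$. The same holds for paths in the opposite direction.*

**Lemma 2.** *Throughout stage $k$ of Algorithm 1, each of $o,x,y,z,w_1,\dots,w_J$ is within $\kappa^{O(1)}2^{-k}$ of $x^*$ in root mean square.*

These lemmas are proved in Appendices A and B.

**Lemma 3.** *We have $0<a\le c<1$. The numbers in (1) are positive and have ratio $\kappa$. Each of $\gamma,q,a,1-c,\mu$ is at least $\Gamma^{-O(1)}$.*

*Proof.* The definition of $R$ gives $\Omega(\kappa^{-1/2})\le\gamma<1$ and $\gamma^2/q=4n^2\kappa/(\kappa-1)^2$. The ratio in (1) is $N_+/N_-$, where
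$$N_+=(1+a)(1+(n-1)c),\qquad N_-=(1-c)(1-(n-1)a).$$
Expanding gives $N_\pm=2-\gamma+(n-2)\vartheta\pm n\varrho=\varrho(D\pm n)$ with $D=(2-\gamma)\varrho/q$. Moreover,
$$D^2=(n-2)^2+\frac{(2-\gamma)^2}q=n^2+\frac{\gamma^2}q=n^2\Big(\frac{\kappa+1}{\kappa-1}\Big)^2 .$$
Hence $N_+/N_-=\kappa$ and $N_-=2n\varrho/(\kappa-1)>0$. The two factors of $N_-$ cannot both be negative, since $(n-1)ac<1$. So both lie in $[N_-,1)$. Together with $a=q/c\ge q$, this gives the lower bounds. ∎

**Lemma 4.** *Under the hypotheses of Theorem 2, Algorithm 2 reaches accuracy $\epsilon$ with at most $pR(\log\frac1\epsilon+O(\log\Gamma))$ expected bits.*

*Proof.* Let $z_i^*=\nabla f_i(x^*)-x^*/n$, so that $\sum_iz_i^*=-x^*$. At this table, step 1 gives $u=x^*$ and $y_i-u=z_i^*$. Put
$$e_i=z_i-z_i^*,\qquad d_i=-\sum_{j\ne i}e_j,\qquad e_i'=y_i-u-z_i^*.$$
By (1), the map $y_i\mapsto u$ is the gradient of a $(1-c)$-strongly convex, $(1+a)$-smooth conjugate function. Co-coercivity gives $\langle e_i'+ad_i,\,e_i'-cd_i\rangle\le0$, that is,
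$$\|e_i'\|^2-2\vartheta\langle e_i',d_i\rangle\le q\|d_i\|^2.$$

Let $V=V_1+\vartheta V_2$, where $V_1=\sum_i\|e_i\|^2$ and $V_2=\sum_{i\ne j}\langle e_i,e_j\rangle$. Since $0\le\vartheta<\frac12$, the squared output error is at most $2nV$. As a function of $e_i$, the value $V$ is $\|e_i\|^2-2\vartheta\langle e_i,d_i\rangle$ plus a constant. Summed over $i$, the changes in $V$ from replacing $e_i$ by $e_i'$ are therefore at most
$$q\big((n-1)V_1+(n-2)V_2\big)-V_1-2\vartheta V_2=-\gamma V .$$

A maximum of independent standard normals has variance at most one, and $m=\sqrt{2B\ln2}-O(1)$. Consequently
$$\mathbb E\mathcal Q(v)=\chi v,\qquad\mathbb E\|\mathcal Q(v)\|^2\le\chi(\|v\|^2+p^{-2}),$$
where $\chi=m^2/(p+m^2)=(1-O(p^{-1/4}))\,2B\ln2/p$. A quantized update thus changes $V$, in expectation, by at most $\chi$ times the change from a full replacement, plus $\chi p^{-2}$. After $t$ steps,
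$$\mathbb EV\le e^{-t\chi\gamma/n}\,\Gamma^{O(1)}+n/(\gamma p^2).$$
So $t=\frac n{\chi\gamma}(\ln\frac1\epsilon+O(\ln\Gamma))$ steps suffice. Each costs $B+O(\log p)$ expected bits, using an Elias code for $p\hat\rho$. The claim follows from $R=n/(2\gamma)$. ∎

**Lemma 5.** *Under the hypotheses of Theorem 2, every shared-channel protocol of accuracy $\epsilon$ uses at least $pR(\log\frac1\epsilon-O(\log\Gamma))$ expected bits on some quadratic input.*

Lemma 5 is proved in Appendix C. Lemmas 4 and 5 together prove Theorem 2.

### B. Proof of Theorem 1

*Part (a).* We use two classical facts [19].

- **Hoffman's theorem.** A circulation between bounds $l\le u$ exists if $l^-(S)\le u^+(S)$ for all $S$.
- **Edmonds' theorem.** If $\varphi^+(S)\ge1$ for all nonempty proper $S$, then every root has a random spanning out-tree that contains each link $e$ with probability at most $\varphi_e$. The same holds for in-trees.

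By Hoffman's theorem there is a circulation between $C/\psi$ and $C$. Multiplying it by $2\psi/\Phi$ gives a circulation $\varphi\le2\psi C/\Phi$ with
$$\varphi^+(S)=\varphi^-(S)\ge1+\sqrt{\kappa|S|/n}\qquad(1\le|S|\le n/2).$$
Edmonds' theorem applies to $\varphi$, and Lemma 1 applies to $\varphi/\sqrt\kappa$.

For a call $\mathrm{Est}(\ell)$ with $\ell<J$, list the holder and then the $4^\ell$ sampled nodes. Each sampled node receives the two query points from an earlier node of the list. In reverse order, each then sends its accumulated sum to an earlier node. Use the paths of Lemma 1. Sums of grid vectors are exact, so the routes do not affect the values.

Since $\sum_{k\le4^\ell}k^{-1/2}\le2^{\ell+1}$, the call uses link $e$ an expected $O(2^\ell\varphi_e\log^2(n\kappa)/\sqrt\kappa)$ times. There are $O(2^{-\ell})$ such calls per step in expectation. A use carries $O(1)$ grid vectors, or $O(J)$ at level zero, where $x$ is specified by $z,w_1,\dots,w_J$. Passing the state also takes $O(J)$ grid vectors and is the case $k=1$ of Lemma 1.

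Calls at level $J$ use the spanning trees and have frequency $O(\kappa^{-1/2})$. Lines 1 and 3 use these trees once per stage. Altogether, link $e$ carries $O(\varphi_e\log^5(n\kappa))$ grid vectors per stage in expectation.

Points are sent relative to $o$. In line 1, nodes sum the changes in their rounded gradients since the previous stage. With an Elias code, a grid vector $v$ takes $O(p\log(2+\|v\|/\delta))$ bits. Each transmitted vector has norm at most $(n\kappa)^{O(1)}(\delta+\rho)$, where $\rho$ is the largest distance from $x^*$ among the previous anchor and the points already computed in the stage. This bound is independent of the coins that trigger and route the transmission. By Lemma 2 and Jensen's inequality, each vector costs $O(p\log(n\kappa))$ expected bits.

By Lemma 2, $O(\log\frac1\epsilon)$ stages suffice. Link $e$ therefore carries $O(\varphi_e\,p\log^6(n\kappa)\log\frac1\epsilon)$ expected bits, which is at most $C_e$.

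*Part (b).* Fix $S$ with $s=|S|\le n/2$. Put $\mu'=n\mu/(2s)$ and $L'=L+\mu'-\mu\le nL$. Given a two-node input $g_1,g_2$ with parameters $\mu',L'$, define
$$\tilde g_j(x)=n^{-2}g_j(nx)-\tfrac12(\mu'-\mu)\|x\|^2 .$$
Give $\tilde g_1$ to the nodes of $S$, give $\tilde g_2$ to $s$ other nodes, and give $\frac\mu2\|x\|^2$ to the rest. This input is admissible, and its costs sum to $sn^{-2}(g_1+g_2)(nx)$.

Two parties simulating the two sides of the cut thus obtain accuracy $n^2\epsilon$ with at most $C^+(S)+C^-(S)$ expected bits. Their condition number is $\kappa'=1+2s(\kappa-1)/n\in[1+2/n,\kappa]$, and
$$R(2,\kappa')=\tfrac14\big(2+\sqrt{\kappa'}+1/\sqrt{\kappa'}\big)\ge\tfrac14\big(1+\sqrt{\kappa s/n}\big).$$
Lemma 5 gives $C^+(S)+C^-(S)\ge pR(2,\kappa')\big(\log\frac1\epsilon-O(\log(n\kappa))\big)$. The last factor is at least $\frac12\log\frac1\epsilon$. ∎

## IV. Examples

The table evaluates Theorem 1 when all links have the same budget. Each graph has $\psi=1$. Entries are in units of $p\log\frac1\epsilon$, up to factors polylogarithmic in $n\kappa$.

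| Graph | Least boundary of an $s$-set | Budget per link |
|---|---|---|
| Directed cycle | $2$ | $\sqrt\kappa$ |
| Directed $k\times(n/k)$ torus, $k\le\sqrt n$ | $\Theta(\min\{\sqrt s,k\})$ | $1+\sqrt\kappa/k$ |
| Directed square torus | $\Theta(\sqrt s)$ | $1+\sqrt{\kappa/n}$ |
| Regular expander of bounded degree | $\Theta(s)$ | $1+\sqrt{\kappa/n}$ |
| Complete graph | $\Theta(sn)$ | $(1+\sqrt{\kappa/n})/n$ |

The last three graphs have total budget $n+\sqrt{n\kappa}$, which is the order of $R(n,\kappa)$. The spectral gap does not predict this. A bidirectional binary tree and a square torus both have gap $\Theta(1/n)$, yet the links at the root of the tree need budget $\sqrt\kappa$.

## Appendix A. Proof of Lemma 1: Routing to a Random Batch

We use a soft version of the exponential clustering of [20], and the duality between lengths and congestion as in [21].

Give the links positive lengths $\lambda_e$. Let $d$ be the directed distance, and put $W=\sum_e\varphi_e\lambda_e$, $W'=W\ln(2n)$ and $Y=\min_{1\le j\le k}d(t_0,t_j)$. The achievable vectors of link probabilities form a polytope. By the separation theorem, it suffices to prove, for all lengths,
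$$\mathbb EY=O\big(W'\ln(2k)/\sqrt k\big).\tag{2}$$

**Step 1 – A Sobolev inequality.** Let $\mathrm{sd}$ denote standard deviation under the uniform law on nodes. The hypothesis gives $\mathrm{sd}(\mathbf 1_S)\le\varphi^+(S)=\varphi^-(S)$ for every $S$. Integrating over level sets and using the triangle inequality, every function $f$ on the nodes satisfies
$$\mathrm{sd}(f)\le\sum_{(u,v)}\varphi_{uv}\,(f(v)-f(u))_+ .\tag{3}$$

**Step 2 – Soft clusters.** Fix a nonempty set $A$ and $r>0$, and let $\beta=\ln(2n)/r$. For each node $v$, define a distribution on $A$ by $\pi_v(t)=e^{-\beta d(v,t)}/Z_v$. For a link $(u,v)$, the triangle inequality gives
$$\pi_u(t)\ge e^{-\omega_{uv}}\pi_v(t),\qquad \omega_{uv}:=\beta\lambda_{uv}+\ln Z_u-\ln Z_v .$$
Summing over $t$ shows that $\omega_{uv}\ge0$. Hence $\sum_t(\pi_v(t)-\pi_u(t))_+\le\omega_{uv}$. The terms $\ln Z$ cancel when summed against a circulation, so (3) yields
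$$\sum_{t\in A}\mathrm{sd}(\pi_\cdot(t))\le\beta W=W'/r.\tag{4}$$

**Step 3 – Few nodes have small balls.** Let $X_v$ be the fraction of nodes $t$ with $d(v,t)\le r$. For $x>0$, let $A_0=\{v:X_v\le x\}$ and $B_t=\{v\in A_0:d(v,t)\le r\}$. Since $\sum_t|B_t|\le xn|A_0|$, the set $A=\{t\in A_0:|B_t|\le2xn\}$ contains at least half of $A_0$.

For $v\in A$ we have $Z_v\ge1$, so $\pi_v$ puts mass at least $\frac12$ within distance $r$. Split $\pi_\cdot(t)$ into its mean and its centered part. The means sum to one, so Cauchy–Schwarz and (4) give
$$\frac{|A_0|}{4n}\le\sum_{t\in A}\frac1n\sum_{v\in B_t}\pi_v(t)\le2x+\frac{W'}r\sqrt{2x}.$$
Thus $\mathbb P(X_{t_0}\le x)\le8x+6\sqrt x\,W'/r$, and
$$\mathbb P(Y>r)\le\mathbb Ee^{-kX_{t_0}}=\int_0^\infty ke^{-kx}\,\mathbb P(X_{t_0}\le x)\,dx\le\frac8k+\frac{6W'}{r\sqrt k}.\tag{5}$$

**Step 4 – The tail.** Taking $r=W'$ and $x=1/200$ in Step 3 gives $\mathbb P(d(t_0,t_1)\le W')\ge1/400$. Apply (3) to $d(t,\cdot)$ and to $-d(\cdot,t)$. The Efron–Stein inequality then gives $\mathrm{Var}\,d(t_0,t_1)\le2W^2$. By Chebyshev's inequality, these two facts imply $\mathbb E\,d(t_0,t_1)^2=O(W'^2)$.

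Since $Y\le d(t_0,t_1)$, we get $\mathbb E(Y-W'\sqrt k)_+=O(W'/\sqrt k)$. Integrating (5) over $W'/\sqrt k\le r\le W'\sqrt k$ now proves (2). Reversing all links gives the opposite direction. ∎

## Appendix B. Proof of Lemma 2: Contraction of a Stage

Condition on $o$ and $\bar g$. Let $\tilde F$ be $F+\langle\bar g-\nabla F(o),\cdot\rangle$, shifted to have minimum zero. Its minimizer $\tilde x$ satisfies $\|\tilde x-x^*\|\le\kappa\delta$. Put
$$D_\ell=F(w_\ell)-F(x)-\langle\nabla F(x),w_\ell-x\rangle .$$
Then $D_0=0$, and co-coercivity gives $\frac1n\sum_i\|\nabla f_i(w_\ell)-\nabla f_i(x)\|^2\le2D_\ell$.

**Step 1 – Variance.** Given the state, the levels contribute independent terms to $g$, with means $\nabla F(w_\ell)-\nabla F(w_{\ell+1})$. These means telescope, so $\xi:=g-\nabla\tilde F(x)$ has conditional mean zero.

For $\ell<J$, a fresh $\mathrm{Est}(\ell)$ has mean-square error at most
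$$4^{-\ell}\,\mathbb E\,\frac1n\sum_i\|\nabla f_i(w_\ell)-\nabla f_i(w_{\ell+1})\|^2+\delta^2\le4^{1-\ell}\,\mathbb E(D_\ell+D_{\ell+1})+\delta^2 .$$
For $\ell=J$ the bound is $\delta^2$. The same bounds hold for the stored $h_\ell$, $\ell\ge1$. Indeed, given the refresh coins, $h_\ell$ is either exact or was drawn at a fixed time, and its two query points have not changed since.

The variance of level $\ell\ge1$ is at most $2^\ell$ times the sum of these two errors. Level zero contributes only the fresh error. Therefore
$$\mathbb E\|\xi\|^2\le24\sum_{\ell=1}^J2^{-\ell}\,\mathbb ED_\ell+2^{J+2}\delta^2.\tag{6}$$

**Step 2 – One step.** Let $\lambda=\mu(1-\sigma)/\sigma$, and note that $\theta/\lambda\le1/48$. The point $z'$ minimizes $\langle g,u\rangle+\frac\mu2\|u-x\|^2+\frac\lambda2\|u-z\|^2$ over $u$. Hence
$$\langle g,z'-\tilde x\rangle+\tfrac\lambda2\|z'-z\|^2+\tfrac{\lambda+\mu}2\|z'-\tilde x\|^2\le\tfrac\mu2\|\tilde x-x\|^2+\tfrac\lambda2\|z-\tilde x\|^2 .$$
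Multiply this by $\theta$ and add the smoothness inequality
$$\tilde F(y)\le\tilde F(x)+\theta\langle\nabla\tilde F(x),z'-z\rangle+\tfrac{\theta^2}2\|z'-z\|^2.$$
Using $-\langle\xi,z'-z\rangle\le\frac\lambda4\|z'-z\|^2+\frac1\lambda\|\xi\|^2$ and $\mathbb E\langle\xi,z-\tilde x\rangle=0$, we obtain
$$\mathbb E\Big[\tilde F(y)+\tfrac{\theta(\lambda+\mu)}2\|z'-\tilde x\|^2\Big]\le\mathbb E\Big[\Theta+\tfrac{\theta\lambda}2\|z-\tilde x\|^2+\tfrac\theta\lambda\|\xi\|^2\Big],\tag{7}$$
where $\Theta=\tilde F(x)+\theta\langle\nabla\tilde F(x),\tilde x-z\rangle+\frac{\theta\mu}2\|\tilde x-x\|^2$.

Since $\theta(x-z)=\sum_\ell\tau_\ell(w_\ell-x)$, strong convexity gives $\Theta\le\sum_\ell\tau_\ell(\tilde F(w_\ell)-D_\ell)$. The terms $-\tau_\ell D_\ell$ absorb the contribution of the sum in (6).

**Step 3 – The stage.** Define
$$U=\omega\sum_{\ell=1}^J\tilde F(w_\ell)+\frac{\omega J\mu}2\|z-\tilde x\|^2 .$$
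We have $\theta(\lambda+\mu)=\omega J\mu$, $\;\omega\sum_\ell2^{-\ell}=1$, and $\omega(1-2^{-\ell})+\tau_\ell=\omega(1-\sigma)$. Unbiased rounding of $y$ and $z'$ adds $O(J\delta^2)$ to $\mathbb EU$. So (7) gives
$$\mathbb EU_{\rm new}\le(1-\sigma)\,\mathbb EU+O(2^J\delta^2).$$
Initially $U\le\omega J\|o-\tilde x\|^2$. At the end of the stage, therefore,
$$\mathbb E\|z-\tilde x\|^2\le\tfrac1{16}\|o-\tilde x\|^2+\kappa^{O(1)}\delta^2.$$

The root-mean-square errors $\rho_k$ of the anchors satisfy $\rho_0\le\kappa$ and $\rho_{k+1}\le\rho_k/4+\kappa^{O(1)}2^{-k}$. Hence $\rho_k\le\kappa^{O(1)}2^{-k}$. The bounds for the other points follow from the bound on $\mathbb EU$, from (7), and from strong convexity. ∎

## Appendix C. Proof of Lemma 5: The Converse

We attach to an arbitrary protocol a table of vectors resembling that of Algorithm 2. Its increments are nearly orthogonal, so its residuals obey a scalar recursion, much like the state evolution of message passing [23]. We then charge each decrease of a residual to the transcript.

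Let $\Lambda=\Gamma/\epsilon$ and $\nu=p^{-1/48}$. The notation $O^*(\cdot)$ hides a factor $\Lambda^{O(1)}$. For large $c_0$, every $O^*(\nu)$ term below is smaller than $\epsilon/4$.

**Step 1 – The input.** Use the scaling (1), and put $\alpha=a/(a+c)\le\frac12$. Let $P_1,\dots,P_n$ be independent uniformly random orthogonal projections of rank $\lfloor\alpha p\rfloor$, and let $A_i=(a+c)P_i-aI$. Then $\|A_i\|\le1$ and $A_i^2=2\vartheta A_i+qI$. For a fixed unit vector $b$, set
$$f_i(x)=\tfrac12x^\top\big[(I-A_i)^{-1}-(1-\tfrac1n)I\big]x-\tfrac1n\langle b,x\rangle .$$
The Hessian has eigenvalues $\mu$ and $L$, and $\|\nabla f_i(0)\|=1/n\le L$.

For symmetric $B_i$ with spectra in $[-a,c]$, consider the linear system
$$B_i(x+z_i)=z_i\quad(i\le n),\qquad x+\sum_iz_i=b.\tag{8}$$
Eliminating the $z_i$ leaves $H(B)x=b$, where $H(B)=\sum_i(I-B_i)^{-1}-(n-1)I$ has spectrum in $[n\mu,nL]$. By Lemma 3, the matrix of (8) has an inverse of norm $\Gamma^{O(1)}$. Also $H(A)x^*=b$.

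**Step 2 – Preparing the protocol.** Given the shared coins and a transcript, the private data of the nodes are independent. A message changes only the conditional law of its sender.

In particular, $\hat x_1$ and $\hat x_2$ are conditionally independent. The expected conditional variance of $\hat x_1$ is thus at most $\mathbb E\|\hat x_1-\hat x_2\|^2\le4\epsilon$, and its conditional mean has mean-square error at most $9\epsilon$.

We may assume that the expected length is at most $pR\log\frac1\epsilon$. By Markov's inequality we can cut the protocol off after $O^*(p)$ bits, with cutoff probability at most $\epsilon/\kappa^2$. The conditional mean $\hat x$ of $x^*$ given the resulting transcript is public, and
$$\|\hat x\|\le\kappa,\qquad\mathbb E\|\hat x-x^*\|^2\le10\epsilon .$$

Regard each bit as a message, and let $T$ be the number of these messages. Append $n$ more messages, in which node $i$ announces a vector $\tilde z_i$ within $\sqrt\epsilon$ of $A_i(I-A_i)^{-1}\hat x$. They take $O^*(p)$ bits and will not be charged.

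We also lengthen every message, using a variant of pinning [22]. Let $i$ be the sender and $\eta=p^{-1/4}=\nu^{12}$. While there are unit vectors $u,v$ for which $u^\top A_iv$ has conditional variance above $\eta$, node $i$ appends a random sign with mean $u^\top A_iv$. The pair $u,v$ is the first suitable one in a fixed dense sequence.

To count these signs, let $\Delta_i$ be the conditional mean of $A_i$. A sign has conditional covariance above $\eta$ with $u^\top A_iv$. It therefore moves the martingale $\Delta_i$ by at least $\eta^2$ in expected squared Frobenius norm.

Concentration on $SO(p)$ [24] gives $\ln\mathbb Ee^{\langle M,A_i-\mathbb EA_i\rangle}=O(\|M\|_F^2/p)$ for every matrix $M$. By the Gibbs variational formula, $\|\Delta_i-\mathbb EA_i\|_F^2$ is at most $O(1/p)$ times the relative entropy of the conditional law. Averaging, a transcript of expected length $\bar\ell$ satisfies
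$$\mathbb E\|\Delta_i-\mathbb EA_i\|_F^2=O(\bar\ell/p).$$
Stop after any fixed number of signs, and let $\bar N$ be the expected number sent. Then $\eta^2\bar N\le O^*(1)+O(n\bar N/p)$, so $\bar N=O^*(\sqrt p)$. By monotone convergence this also holds without stopping.

From now on, time $t$ counts the lengthened messages, $\mathcal F_t$ is the public information, and $\Delta_i(t)=\mathbb E[A_i\mid\mathcal F_t]$. Note that $\|\Delta_i(0)\|\le2/p$. At all stopping times $t$,
$$\mathbb E\|\Delta_i(t)\|_F^2=O^*(1),\qquad\mathrm{Var}(u^\top A_iv\mid\mathcal F_t)\le\eta\|u\|^2\|v\|^2\ \text{ for all }u,v.\tag{9}$$

**Step 3 – The table.** Let $\Xi_i(t)=\Delta_i(t)-\Delta_i(t-1)$, which vanishes unless node $i$ sends message $t$. Starting from $z_i(0)=0$, define
$$z_i(t)=z_i(t-1)+\Xi_i(t)\,y_i(t-1),\qquad y_i=b-\sum_{j\ne i}z_j,\qquad x=b-\sum_jz_j .$$
Halt at time $T+n$, or as soon as $\sum_j\|z_j\|^2>3/\gamma$. All these vectors are then martingales of norm $O^*(1)$.

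Let $t_0=0$. Let $t_k$ be the first time after $t_{k-1}$ at which $\sum_j\|z_j(t)-z_j(t_{k-1})\|^2\ge\epsilon$, or $t=T$, or the process halts. After the halt, $t_k$ stays constant. By orthogonality of martingale increments, the expected number of distinct $t_k$ is $O^*(1)$.

Fix $N=O^*(1)$ such that $t_N$ is the halting time with probability at least $1-1/\Lambda$, and freeze all processes at $t_N$. Put
$$\zeta_{j,k}=z_j(t_k)-z_j(t_{k-1}),\qquad r_{i,k}=A_iy_i(t_k)-z_i(t_k).$$

**Step 4 – Orthogonality.** Let $X(t)$ be the matrix whose columns are $b$, $\;\mathbb E[\hat x\mid\mathcal F_t]$, all $z_j(t\wedge t_k)$, and the columns of all $\Delta_j(t)$. It is a martingale with $\mathbb E\|X\|_F^2=O^*(1)$. By Doob's inequality, $\sup_t\|X(t)\|_F\le M=O^*(1)$ with probability at least $1-1/\Lambda$. Consider the martingales
$$\mathcal E_i(t)=\sum_{s\le t}X(s-1)^\top\Xi_i(s)X(s-1),$$
stopped once $\|X\|_F$ exceeds $M$.

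Let $\bar X$ be a lazy copy of $X$, reset to $X$ whenever $\|X-\bar X\|_F>\nu^3$. The expected number of resets is $O^*(\nu^{-6})$. Replacing $X$ by $\bar X$ changes the $s$-th term by at most $2M\nu^3\|\Xi_i(s)\|_F$. Between two resets $\bar X$ is constant, so by (9) the terms $\bar X^\top\Xi_i\bar X$ have total expected squared norm at most $\eta M^4$. Hence
$$\mathbb E\sup_t\|\mathcal E_i(t)\|_F^2=O^*(\nu^6+\eta\nu^{-6})=O^*(\nu^6).$$

Write $\approx$ for equality up to $O^*(\nu^3)$. By Markov's inequality and (9), outside an event of probability $O(1/\Lambda)$, the preceding good events hold and
$$\mathcal E_i(t)\approx0,\qquad X(t_k)^\top(A_i-\Delta_i(t_k))X(t_k)\approx0\qquad\text{for all }i,t,k.\tag{10}$$
We work on this event. Each $y_j$ is a fixed signed sum of $n$ columns of $X$, so (10) has the following consequences.

*(i)* We have $\Delta_i(t)y_i(t)\approx z_i(t)$. Indeed, only one node speaks at a time, so the difference equals
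$$\Delta_i(0)b-\sum_{j\ne i}\sum_{s\le t}\Delta_i(s-1)\Xi_j(s)y_j(s-1).$$

*(ii)* The vectors $b$ and $\zeta_{j,k}$ have pairwise inner products $\approx0$. Also $\langle\hat x,\zeta_{j,k}\rangle\approx0$ if $t_{k-1}\ge T$. To see this, note that every column $v$ of $X$ satisfies
$$\sum_{t_{k-1}<s\le t_k}\langle v(s-1),z_j(s)-z_j(s-1)\rangle\approx0 .$$
Columns that are constant on this interval give all the claims except the one for $\langle\zeta_{i,k},\zeta_{j,k}\rangle$ with $i\ne j$. That one follows by summation by parts, since $z_i$ and $z_j$ never move together.

*(iii)* The residual $r_{i,k}$ has inner product $\approx0$ with $b$ and with every $\zeta_{j,l}$, $l\le k$. This follows from (i) and the second part of (10).

At time $t_k$, these facts give $\langle y_i,A_iy_i\rangle\approx\langle y_i,z_i\rangle\approx0$. The identity for $A_i^2$ then yields $q\|y_i\|^2\approx\|A_iy_i\|^2\approx\|z_i\|^2+\|r_{i,k}\|^2$. Therefore
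$$s_{i,k}:=2\epsilon+q+\sum_{l\le k}\Big(q\sum_{j\ne i}\|\zeta_{j,l}\|^2-\|\zeta_{i,l}\|^2\Big)\approx2\epsilon+\|r_{i,k}\|^2,\tag{11}$$
and
$$\Sigma_k:=\sum_is_{i,k}=n(2\epsilon+q)-\gamma\sum_{l\le k}\sum_j\|\zeta_{j,l}\|^2.\tag{12}$$
In particular $s_{i,k}\ge\frac32\epsilon$. Since $nq<2$, we also get $\sum_j\|z_j(t_N)\|^2<3/\gamma$. The process therefore did not halt early, and $t_N=T+n$. Let $K$ be the index with $t_K=T$.

**Step 5 – Charging the transcript.** For a subspace $\mathcal W$ of dimension $m$, let $Q$ be the compression of $P_i$ to $\mathcal W$, and set
$$\Psi_i(\mathcal W)=-\alpha\ln\det\frac Q\alpha-(1-\alpha)\ln\det\frac{I-Q}{1-\alpha}.$$
For fixed $\mathcal W$, the matrix $Q$ has the matrix beta law [25]. Its density on $0\prec Q\prec I$ is proportional to
$$(\det Q)^{(\lfloor\alpha p\rfloor-m-1)/2}\det(I-Q)^{(p-\lfloor\alpha p\rfloor-m-1)/2}.$$

Suppose $m\le1+nN$, and put $p'=p-(nN+3)/\alpha$. The density is then proportional to $e^{-p'\Psi_i/2}(\det Q)^{e_1}\det(I-Q)^{e_2}$, with $0\le e_1,e_2\le O^*(1)$. Integrating over the matrices within $1/p$ of $\alpha I$ entrywise shows that the normalizing constant is at least $e^{-O^*(\ln p)}$. The domain has volume at most $2^{m^2}$. Hence $\mathbb Ee^{p'\Psi_i/2}\le e^{O^*(\ln p)}$.

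Let $\Pi$ be the lengthened transcript up to time $T$. Let $\mathcal W_\Pi$ be the span of $b$ and of those $\zeta_{j,k}$ with $t_k\le T$ whose norm is at least $\nu$. Given the shared coins, the possible transcripts are prefix-free, and each determines its subspace. Kraft's inequality and the independence of the $P_i$ give
$$\mathbb E\Big[2^{-|\Pi|}e^{\frac{p'}2\sum_i\Psi_i(\mathcal W_\Pi)}\Big]\le e^{O^*(\ln p)}.$$
So, outside a further event of probability $1/\Lambda$,
$$|\Pi|\ln2\ge\frac{p'}2\sum_i\Psi_i(\mathcal W_\Pi)-O^*(\ln p).\tag{13}$$

We now bound $\Psi_i$ from below. Adjoining a unit vector $w\perp\mathcal W$ multiplies $\det Q$ and $\det(I-Q)$ by the Schur complements
$$q_+=\min_{v\in\mathcal W}\|P_i(w-v)\|^2,\qquad q_-=\min_{v\in\mathcal W}\|(I-P_i)(w-v)\|^2 .$$
By concavity of the logarithm, $\Psi_i$ grows by at least $-\ln(q_++q_-)$, which is nonnegative.

For $y,z\in\mathcal W$ and $r=A_iy-z$, we have $P_ir=P_i(cy-z)$ and $(I-P_i)r=(I-P_i)(-ay-z)$. Thus $q_++q_-\le\min_{\beta\in\mathbb R}\|w-\beta r\|^2$, and the growth of $\Psi_i$ is at least
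$$\ln\Big(1+\frac{\langle w,r\rangle^2}{\|r\|^2-\langle w,r\rangle^2}\Big).\tag{14}$$

Fix $i$ and build $\mathcal W_\Pi$ by Gram–Schmidt. Start with $b$, proceed in increasing $k$, and take $\zeta_{i,k}$ last within each $k$. By (ii), the normalized vectors are orthonormal up to $O^*(\nu)$.

When $\zeta_{i,k}$ is adjoined, $y_i(t_k)$ and $z_i(t_{k-1})$ lie within $O^*(\nu)$ of the current span. Take $y$ and $z$ to be their projections. Up to $O^*(\nu)$, we then have $r=r_{i,k}+\zeta_{i,k}$ and $w=\zeta_{i,k}/\|\zeta_{i,k}\|$. By (iii) and (11), the numerator in (14) is $\|\zeta_{i,k}\|^2\pm O^*(\nu)$ and the denominator is at most $s_{i,k}-\epsilon$. Hence
$$\sum_i\Psi_i(\mathcal W_\Pi)\ge\sum_{k\le K}\sum_i\ln\Big(1+\frac{\|\zeta_{i,k}\|^2}{s_{i,k}-\epsilon}\Big)-O^*(\nu),\tag{15}$$
where the error term also covers the vectors shorter than $\nu$.

**Step 6 – A potential.** For $s\in\mathbb R_{>0}^n$ with sum $\Sigma$, define
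$$G(s)=\frac1{1+q}\Big(\frac{n^2q}\gamma\ln\Sigma+\sum_i\ln s_i\Big).$$
A *move* of size $h$ by node $j$ lowers $s_j$ by $h$ and raises every other coordinate by $qh$. It lowers $\Sigma$ by $\gamma h$. Along a move,
$$-\frac{dG}{dh}=\frac1{s_j}+\frac q{1+q}\Big(\frac{n^2}\Sigma-\sum_i\frac1{s_i}\Big)\le\frac1{s_j}.$$
So the move lowers $G$ by at most $\ln(1+h/s_j')$, where $s_j'$ is the value of $s_j$ after the move.

Pass from $(s_{i,k-1})_i$ to $(s_{i,k})_i$ by moves of sizes $\|\zeta_{j,k}\|^2$, starting with the sender of message $t_k$. By the definition of $t_k$, the remaining sizes total less than $\epsilon$. Each node $j$ therefore ends its own move at a value of at least $s_{j,k}-\epsilon>0$. It follows that the double sum in (15) is at least $G(s_{\cdot,0})-G(s_{\cdot,K})$.

Since $nq+\gamma=1+q$, the AM–GM inequality gives
$$G(s)\le\frac n\gamma\ln\Sigma-\frac{n\ln n}{1+q},$$
with equality at $k=0$. Combining this with (13), (15) and $R=n/(2\gamma)$,
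$$|\Pi|\ge pR\log(\Sigma_0/\Sigma_K)-p.\tag{16}$$

**Step 7 – Accuracy forces small residuals.** Let $\mathsf e^2=\|\hat x-x^*\|^2+\epsilon$. The appended messages satisfy
$$\|A_i(\hat x+\tilde z_i)-\tilde z_i\|\le2\sqrt\epsilon,\qquad\Big\|\hat x+\sum_i\tilde z_i-b\Big\|\le\|H(A)(\hat x-x^*)\|+n\sqrt\epsilon .$$
The first inequality always holds, and $\hat x,\tilde z_i$ are public. It therefore also holds with $\Delta_i(T+n)$ in place of $A_i$.

By this and (i), both $(\hat x,\tilde z)$ and $(x(t_N),z(t_N))$ solve (8) for $B_i=\Delta_i(t_N)$, up to residuals $\Gamma^{O(1)}\mathsf e$. They consequently differ by at most $\Gamma^{O(1)}\mathsf e$. This gives $\|r_{i,N}\|\le\Gamma^{O(1)}\mathsf e$, and so $\Sigma_N\le\Gamma^{O(1)}\mathsf e^2$ by (11).

By (12) and (ii),
$$\Sigma_K-\Sigma_N\approx\gamma\|x(t_N)-x(T)\|^2\le\|x(t_N)-\hat x\|^2+O^*(\nu^3).$$
Hence $\Sigma_K\le\Gamma^{O(1)}\mathsf e^2$, while $\Sigma_0\ge nq\ge\Gamma^{-O(1)}$. By (16), with probability $1-O(1/\Lambda)$,
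$$|\Pi|\ge pR\big(\log(1/\mathsf e^2)-O(\log\Gamma)\big).$$

The right side never exceeds $pR\log\frac1\epsilon$, so the exceptional event costs only $O(pR)$ in expectation. Since $\mathbb E\,\mathsf e^2\le11\epsilon$, Jensen's inequality gives
$$\mathbb E|\Pi|\ge pR\big(\log\tfrac1\epsilon-O(\log\Gamma)\big).$$
The added signs account for only $O^*(\sqrt p)\le p$ of these bits. The original protocol therefore satisfies the claimed bound on average over the random input, and hence on some input. ∎
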